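# The View Size Required for Robust Covariate Shift Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust covariate shift prediction minimizes the worst-case test loss over all label distributions that match chosen training statistics. In high dimensions it often returns nearly uniform predictions. We determine how rich the statistics must be to prevent this. Suppose the predictor knows every training statistic of every view of $k$ input variables. For arbitrary product training and testing distributions there is an explicit critical size $k^*$, which does not depend on the loss. Below $k^*$, the statistics are consistent with every labeling of almost all of the testing distribution. Above $k^*$, the robust predictor is asymptotically Bayes optimal for all noise-stable label models. Under a one-sided bound on the per-variable density ratios, we also solve the game inside the transition and identify the test inputs to which the statistics generalize. The same solution holds for Gaussian inputs with polynomial features, where $k^*$ is half the relative Fisher information. The main tool is a sharp, dimension-free inequality that locates the $L^1$ mass of low-order functions on any product space.

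## 1 Introduction

A predictor is often trained on one input distribution and used on another. Under **covariate shift**, the two distributions share the conditional distribution of the label. The training data then contain information about the test labels, and the difficulty is to extract it.

The standard method reweights each example by the ratio of the testing and training densities. Its cost is well understood. Its guarantees depend on moments of the ratio (Cortes et al., 2010). When the log-ratio is concentrated, the sample size it requires has a sharp threshold at the exponential of the Kullback–Leibler divergence (Chatterjee and Diaconis, 2018).

Robust methods instead play against an adversary who must reproduce certain training statistics (Liu and Ziebart, 2014). Liu and Ziebart (2017) extend this game to general losses and to features defined on *views*, or subsets of the input variables. They observe that in high dimensions the robust predictor becomes almost uniform. In response, they let the user postulate a distribution to which each view generalizes. This leaves two questions. How large must the views be for the game to be informative without such a postulate? To which test inputs do the training statistics actually generalize?

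We answer both questions for product distributions and for Gaussians. First, we prove a sharp threshold for the view size. It is non-asymptotic and places no restriction on the dimension, the alphabets, or the size of the density ratios. Second, we compute the asymptotic value of the game at every view size $k$. There is an additive score $S(\mathbf x)$, built from the per-variable density ratios, such that the robust predictor can attain the Bayes loss where $S\le k$ and can guarantee nothing where $S>k$.

## 2 Background

### 2.1 Covariate Shift

An input is $\mathbf x=(x_1,\dots,x_d)$, with each variable in a standard Borel space. Labels lie in a finite set $\mathcal Y$. We write $P$ and $Q$ for the training and testing input distributions, assume $Q\ll P$, and put $w=dQ/dP$. The shared conditional label distribution is $\eta(\mathbf x)=(P(y|\mathbf x))_{y\in\mathcal Y}$.

We assume $\eta_y(\mathbf x)\ge\gamma>0$, as holds under label noise. Negative results need some such condition, because noiseless halfspace labels are determined by their first moments (Chow, 1961).

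### 2.2 Robust Prediction and Moment Matching

The robust approach descends from minimax estimation (Grünwald and Dawid, 2004). Its finite-sample guarantees compare a learned predictor with the population value of the game (Liu and Ziebart, 2017; Segovia-Martín et al., 2023). They do not say when that value is better than guessing.

Matching training moments is known to control test expectations when the features approximate the density ratio (Kim et al., 2022). We determine the order of features at which this happens. Other extrapolation results assume that the label function itself is additive or polynomial (Dong and Ma, 2023; Kalavasis et al., 2024). The adversary here is under no such restriction.

### 2.3 Weighted Polynomial Approximation

In one variable, a polynomial times a decaying weight has almost all of its mass in an interval determined by its degree (Rakhmanov, 1984; Mhaskar and Saff, 1987). Discrete weights show an additional saturation effect (Dragnev and Saff, 1997). This theory covers the cases of our problem that reduce to one variable, such as a pure Gaussian mean shift. Bun and Steinke (2015) apply it to learning and pseudorandomness.

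In many variables, dimension-free Bernstein–Markov inequalities bound the gradients of polynomials (Eskenazis and Ivanisvili, 2020; Kosov, 2026; Chen et al., 2026). They do not give the sharp location of the $L^1$ mass.

Our positive results approximate a density by a product of two low-degree functions. Squaring is a classical device, used for example by Tietäväinen (1990) and in the semicircle law of Jordan et al. (2025). We show that it is optimal when the per-variable ratios are moderate, and we find the optimal correction when they are not.

## 3 The Robust Game in High Dimensions

### 3.1 General Loss and View Formulation

We describe a loss by the nonempty convex set $\mathcal C\subset[0,\infty)^{\mathcal Y}$ of loss vectors that randomized predictions can achieve. This covers log loss, 0-1 loss, and every nonnegative cost matrix. A predictor is a measurable map $h$ from inputs to $\mathcal C$. Put
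$$H(q)=\inf_{\ell\in\mathcal C}q\cdot\ell,\qquad H_{\max}=\max_qH(q)=\inf_{\ell\in\mathcal C}\max_y\ell_y .$$
The function $H$ is concave and continuous on the simplex. The number $H_{\max}$ is the loss that can be guaranteed with no data.

For an integer $k\ge1$, let $\mathcal F_k$ be the span of all $P$-integrable functions that depend on at most $k$ variables.

**Definition 1.** The **order-$k$ robust covariate shift game** has value
$$V_k=\inf_h\ \sup_{\check\eta\in\Xi_k}\mathbb E_Q[h(\mathbf X)\cdot\check\eta(\mathbf X)],$$
where $\Xi_k$ is the set of conditional label distributions $\check\eta$ such that
$$\mathbb E_P[p\,\check\eta_y]=\mathbb E_P[p\,\eta_y]\qquad\text{for all }p\in\mathcal F_k,\ y\in\mathcal Y .$$

This is the game of Liu and Ziebart (2017) with generalization distribution $P$, exact expectations, and every feature of every view of size $k$. Using fewer features or adding slack can only help the adversary. We always have $\mathbb E_QH(\eta)\le V_k\le H_{\max}$.

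### 3.2 Where Low-Order Features Live

If no function in $\mathcal F_k$ has appreciable mass on a set, the adversary can change the labels there freely. The following inequality produces such sets.

**Theorem 1.** *Let $P=\bigotimes_iP_i$, $p\in\mathcal F_k$ and $0<r<1$. If the functions $a_i(x_i)$ satisfy $-r\le a_i\le1$ and $\mathbb E_{P_i}a_i=0$, then*
$$\mathbb E_P\Big[|p|\prod_{i=1}^d\frac{1+a_i/r}{1+ra_i}\Big]\le r^{-k}\,\mathbb E_P|p|. \tag{1}$$
*Consequently, if $0\le b_i(x_i)\le2$, $\mathbb E_{P_i}b_i=1$ and $S=\sum_i(2-2/b_i)$, then for every $m>k$,*
$$\mathbb E_P\big[|p|\,\mathbf 1\{S\ge m\}\big]\le e^{-(m-k)^2/(4m)}\,\mathbb E_P|p|. \tag{2}$$

Here $2/0=\infty$. The next two subsections show that the cutoff $S=k$ is exact.

### 3.3 The Critical View Size

Now let $Q=\bigotimes_iQ_i$ also be a product, with $w_i=dQ_i/dP_i$.

**Definition 2.** If $P_i(w_i>0)>1/2$, let
$$b_i=\min\{2,\ c_i\sqrt{w_i}\},$$
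with the constant $c_i$ chosen so that $\mathbb E_{P_i}b_i=1$. Otherwise put $c_i=\infty$, and let $b_i$ equal $2$ on $\{w_i>0\}$ and be constant elsewhere, again with mean one. With $s_i=2-2/b_i$, the **shift score** and the **critical view size** are
$$S(\mathbf x)=\sum_is_i(x_i),\qquad k^*=\mathbb E_QS .$$
We also write $\kappa_i=\mathbb E_{Q_i}s_i$ and $\sigma^2=\operatorname{Var}_QS$.

Let $\rho_i=\mathbb E_{P_i}\sqrt{w_i}$ be the Hellinger affinity. If $w_i\le4\rho_i^2$ for all $i$, the clipping at $2$ is inactive and
$$k^*=2\sum_i(1-\rho_i^2).$$

Even without shift, low-order statistics cannot reveal labels such as the parity of many variables. We exclude these through noise sensitivity. Draw $\mathbf X\sim Q$ and form $\mathbf X'$ by resampling each variable independently with probability $1-e^{-1/j}$, where $j\ge1$. Put
$$\nu_j(f)=\big(\mathbb E|f(\mathbf X)-f(\mathbf X')|^2\big)^{1/2}.$$
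For example, if $f=g(\sum_if_i(x_i))$ with $g$ monotone and $[0,1]$-valued, then $\nu_j(f)=O(j^{-1/4})$ in every dimension. This follows from Peres's theorem on threshold functions (see Blais et al., 2010).

**Theorem 2.** *Let $P$ and $Q$ be product distributions.*

*(a) Suppose $k<k^*$ and $\Delta=k^*-k\ge4\sqrt{k^*\log(|\mathcal Y|/\gamma)}$. Let $T=\{S\ge k^*-\Delta/2\}$. Then $Q(T)\ge1-8k^*/\Delta^2$, and every conditional label distribution on $T$ extends to a member of $\Xi_k$. Hence, for every loss,*
$$V_k\ge(1-8k^*/\Delta^2)\,H_{\max}.$$

*(b) Suppose $k>k^*$. For every predictor $h$ with losses in $[0,1]$, every $\check\eta\in\Xi_k$ and every $j\ge1$,*
$$\big|\mathbb E_Q[h\cdot\check\eta]-\mathbb E_Q[h\cdot\eta]\big|\le|\mathcal Y|\Big(\nu_j(h)+\frac{6\sqrt{jk^*}+j}{k-k^*}\Big).$$

*(c) Fix a loss and $\epsilon>0$, and consider a sequence of problems with $k^*\to\infty$.*

- *If $k\le(1-\epsilon)k^*$ and $\log(1/\gamma)=o(k^*)$, then $V_k\to H_{\max}$.*
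- *If $k\ge(1+\epsilon)k^*$ and $\nu_j(\eta)\to0$ for some $j=o(k^*)$, then $V_k-\mathbb E_QH(\eta)\to0$.*

Part (a) holds for every true $\eta\ge\gamma$, and it limits more than the robust game. All members of $\Xi_k$ produce the same joint distribution of the label with any $k$ variables. No learner that inspects at most $k$ variables of each training example can tell them apart, however many examples it has.

Part (a) uses independence under $Q$ only through the bound $\sigma^2\le2k^*$. For a dependent testing distribution with marginals $Q_i$, it holds with $4\operatorname{Var}_QS$ in place of $8k^*$.

### 3.4 Where the Training Statistics Generalize

We next solve the game for all $k$, including those inside the transition.

**Theorem 3.** *Fix a loss, $\gamma>0$ and $B\ge1$. Consider a sequence of product pairs $(P,Q)$ with $w_i\ge1/B$ and $\sigma\to\infty$. Suppose $\nu_j(\eta)\to0$ for some $j=o(\sigma)$. Then, uniformly in $k$,*
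$$V_k=\mathbb E_Q\big[H(\eta(\mathbf X))\,\mathbf 1\{S(\mathbf X)\le k\}\big]+H_{\max}\,Q(S>k)+o(1). \tag{3}$$

The game thus has the value of a selective classifier that makes the Bayes prediction on the set
$$\Big\{\mathbf x:\ \sum_i\min\Big(1,\ 2-\frac2{c_i}\sqrt{\frac{dP_i}{dQ_i}(x_i)}\Big)\le k\Big\}$$
and ignores the data elsewhere. This set depends on neither the loss nor the labels. In general it is not a level set of the joint density ratio.

The score is asymptotically normal under $Q$. So the covered fraction of the testing distribution follows the normal distribution function of $(k-k^*)/\sigma$.

### 3.5 The Gaussian Setting

For Gaussian inputs, the natural statistics are moments. In this subsection $\mathcal F_k$ is the space of polynomials of total degree at most $k$. This space is affine invariant, so any two nondegenerate Gaussians reduce to $P=N(0,I)$ and $Q=N(\mu,\Sigma)$. In the definition of $\nu_j$, the pair $(\mathbf X,\mathbf X')$ is now jointly Gaussian, with marginals $Q$ and cross-covariance $e^{-1/j}\Sigma$. Define
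$$S(\mathbf x)=\tfrac12|\mathbf x|^2-\tfrac12|\Sigma^{-1}(\mathbf x-\mu)|^2+\operatorname{tr}(\Sigma^{-1}-I),$$
$$k^*=\mathbb E_QS=\tfrac12\big(|\mu|^2+\operatorname{tr}(\Sigma+\Sigma^{-1}-2I)\big)=\tfrac12\,\mathbb E_Q|\nabla\log w|^2 .$$

**Theorem 4.** *Fix a loss, $\gamma>0$ and $B\ge1$. Consider a sequence of Gaussian pairs with $B^{-1}I\preceq\Sigma\preceq BI$ and $k^*\to\infty$. Suppose $\nu_j(\eta)\to0$ for some $j=o(\sqrt{k^*})$. Then $\sigma^2=\operatorname{Var}_QS\asymp k^*$, and (3) holds uniformly in $k$.*

Relative entropy governs the number of samples that reweighting needs, and relative Fisher information governs the number of moments that robust prediction needs. The Gaussian logarithmic Sobolev inequality compares the two: $\mathrm{KL}(Q\|P)\le k^*$.

### 3.6 Consequences for Generalization Distributions

Suppose all views use one product generalization distribution $G$ with $Q\ll G$. Then Theorems 2 and 3 apply with $G$ in place of $P$, which quantifies how much a given $G$ lowers the critical size.

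The multiview construction of Liu and Ziebart (2017) reweights each view by the density ratio of all the other variables. Its statistics therefore have high order even when its views are small. Theorem 2(a) shows that this cannot be avoided: an informative constraint set must contain statistics of order at least about $k^*$.

Our results concern population statistics. The proof of Theorem 2(b) approximates $wh_y$ in $L^1(P)$ by a member of $\mathcal F_k$, so their sample averages are also close in expectation. Above the threshold, view statistics thus evaluate a fixed stable predictor from as few samples as importance weighting. We do not claim that they need fewer.

## 4 Examples

**Binary variables.** The table gives the critical size per variable. The last row shows the effect of clipping.

| $P_i$ | $Q_i$ | $\kappa_i$ | $2(1-\rho_i^2)$ | KL divergence |
|---|---|---|---|---|
| Ber(0.5) | Ber(0.6) | 0.020 | 0.020 | 0.020 |
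| Ber(0.5) | Ber(0.9) | 0.400 | 0.400 | 0.368 |
| Ber(0.01) | Ber(0.5) | 0.490 | 0.801 | 1.614 |

Even the mild shift in the first row requires views containing 2% of all the variables.

**Gaussians.** For a pure mean shift, $S=\log w$, so moments of order $k$ generalize to the inputs with density ratio at most $e^k$. For $\mu=0$ and $\Sigma=vI$, we get $k^*=d(v+1/v-2)/2$. Halving the variance is exactly as hard as doubling it, and both require degree $d/4$.

**Limited independence.** Let $P$ be uniform on $\{\pm1\}^d$ and let $m=k+4\sqrt k<d$. Apply (2) with $b_i=1+x_i\sqrt{m/(2d-m)}$. The set $\{S\ge m\}$ is then $\{\sum_ix_i\ge\sqrt{m(2d-m)}\}$, and the factor in (2) is below $1/2$. The argument of Lemma 1 below gives a function $g\perp\mathcal F_k$ with $|g|\le1$ and $g=-1$ on this set. So $(1+g)P$ is $k$-wise independent, and its support has covering radius at least
$$\tfrac d2-\tfrac12\sqrt{m(2d-m)}.$$
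As $k\to\infty$, the deviation from $d/2$ matches the bound of Tietäväinen (1990), including the constant. Bazzi (2017) obtained $d/2-\sqrt{kd}$ for large $k\le d^{1/3}/\log^2d$.

## 5 Conclusion

The conservatism of robust covariate shift prediction reflects a lack of information in low-order statistics. For product and Gaussian inputs, we located the order at which that information appears and the test inputs on which it appears. Both are the same for every loss. The exact threshold for dependent, non-Gaussian training distributions remains open.

## A Supplement

### A.1 Proof for Theorem 1

We may assume $k\le d$. By Fatou's lemma we may replace $a_i$ by $(1-\epsilon)a_i$, so we also assume $\sup|a_i|<1$. We embed the multiplier in (1) in an analytic family of $L^1$ contractions.

**One variable.** We drop the index $i$. For complex $z\neq0$ put $\zeta=(z+1/z)/2$, and let $\zeta_0=(r+1/r)/2>1$. Define
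$$\tau_\zeta=1+2a\zeta+a^2=(1+az)(1+a/z),\qquad\lambda=\frac{\zeta+1}{\zeta_0+1}.$$
These have three properties:

- The mean $\mathbb E\tau_\zeta=1+\mathbb Ea^2=:\bar\tau$ does not depend on $\zeta$.
- We have $\tau_{-1}\ge0$, and $\tau_{\zeta_0}\ge0$ because $a\ge-r$.
- We have $\tau_\zeta=\lambda\tau_{\zeta_0}+(1-\lambda)\tau_{-1}$.

Define an operator on complex $L^1(P_i)$ by
$$M(z)f=z\,\tau_{\zeta_0}\Big(\lambda f_z+(1-\lambda)\frac{\mathbb E[\tau_{-1}f_z]}{\bar\tau}\Big),\qquad f_z=\frac f{(1+az)^2}.$$
Since $z\lambda=(z+1)^2/(2\zeta_0+2)$, the map $M$ is analytic in a neighborhood of the closed unit disc.

If $|z|=1$, then $\lambda\in[0,1]$ and $|f_z|=|f|/\tau_\zeta$. Hence
$$\mathbb E|M(z)f|\le\mathbb E\big[(\lambda\tau_{\zeta_0}+(1-\lambda)\tau_{-1})|f_z|\big]=\mathbb E|f|.$$
At $z=0$,
$$M(0)f=\frac{\tau_{\zeta_0}}{2\zeta_0+2}\Big(f-\frac{\mathbb E[\tau_{-1}f]}{\bar\tau}\Big),\qquad\text{so}\quad M(0)1=0.$$
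At $z=r$ we have $\lambda=1$, so $M(r)$ is multiplication by $r(1+a/r)/(1+ra)$.

**All variables.** Let $F(z)=(\bigotimes_iM_i(z))p$. By Fubini's theorem, $\|F(z)\|_1\le\|p\|_1$ on the unit circle. Each summand of $p$ is constant in at least $d-k$ variables, and each such variable contributes a factor $M_i(z)1$ that vanishes at $z=0$. So $z^{k-d}F(z)$ is an analytic $L^1(P)$-valued function. The maximum principle gives $r^{k-d}\|F(r)\|_1\le\|p\|_1$, which is (1).

**The tail bound.** For $0<t<1$, take $r=\sqrt{1-t}$ and $a_i=r(b_i-1)$. With $s_i=2-2/b_i$,
$$\frac{1+a_i/r}{1+ra_i}=\frac1{1-ts_i/2}\ge e^{ts_i/2}.$$
Therefore $\mathbb E_P[|p|e^{tS/2}]\le(1-t)^{-k/2}\,\mathbb E_P|p|$. Markov's inequality with $t=1-k/m$ gives the factor $\exp(-\frac12[m-k-k\log(m/k)])$. The bracket equals $\int_k^m(1-k/u)\,du\ge(m-k)^2/(2m)$. This proves (2). ∎

### A.2 Proof for Theorem 2

We give one construction for each player. Call a set $T$ **$\alpha$-light** if $\mathbb E_P[|p|\mathbf 1_T]\le\alpha\,\mathbb E_P|p|$ for all $p\in\mathcal F_k$.

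**Lemma 1.** *Let $T$ be $\alpha$-light with $\alpha\le\gamma/|\mathcal Y|$. Every conditional label distribution $\check\eta$ on $T$ extends to a member of $\Xi_k$ with $|\check\eta_y-\eta_y|\le|\mathcal Y|\alpha$ outside $T$.*

*Proof.* Put $\alpha'=\alpha/(1-\alpha)$, so that $\mathbb E_P[|p|\mathbf 1_T]\le\alpha'\,\mathbb E_P[|p|\mathbf 1_{T^c}]$. Fix a label $y_0$. For $y\ne y_0$, the functional
$$p|_{T^c}\mapsto-\mathbb E_P[p(\check\eta_y-\eta_y)\mathbf 1_T]$$
is well defined on a subspace of $L^1(P|_{T^c})$ and has norm at most $\alpha'$. By the Hahn–Banach theorem it is represented by a function $g_y$ on $T^c$ with $|g_y|\le\alpha'$.

Set $g_{y_0}=-\sum_{y\ne y_0}g_y$ and $\check\eta=\eta+g$ on $T^c$. All moment constraints then hold. Since $(|\mathcal Y|-1)\alpha'\le|\mathcal Y|\alpha\le\gamma$, the vector $\check\eta$ is a distribution. ∎

**The order operator.** For the estimator, we split each ratio as
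$$w_i=w_i'+w_i'',\qquad w_i'=\min\{w_i,4/c_i^2\}=(b_i/c_i)^2 .$$
The part $w_i'$ will be approximated by a square. The part $w_i''$ will be used directly, at the cost of one variable. Note that $s_i=1$ wherever $w_i''>0$.

Attach a flag $e_i\in\{0,1\}$ to $x_i$. Let $\tilde P_i$ be the measure equal to $P_i$ on $\{e_i=0\}$ and to $w_i''P_i$ on $\{e_i=1\}$. On $L^2(\tilde P_i)$ define
$$\psi_i=\begin{cases}b_i/c_i&e_i=0\\1&e_i=1,\end{cases}\qquad D_i=\begin{cases}2(\mathrm{Id}-\mathbb E_{P_i})&\text{on }e_i=0\\\mathrm{Id}&\text{on }e_i=1.\end{cases}$$
The $x_i$-marginal of $\psi_i^2\tilde P_i$ is $Q_i$, so $\psi_i$ is a unit vector. The operator $D_i$ is self-adjoint with spectrum in $\{0,1,2\}$. Since $\mathbb E_{P_i}b_i=1$, we have $D_i\psi_i=s_i\psi_i$ wherever $\psi_i>0$. It follows that
$$\langle\psi_i,D_i\psi_i\rangle=\kappa_i\in[0,1],\qquad\operatorname{Var}_{Q_i}s_i\le\|(D_i-\kappa_i)\psi_i\|^2\le2\kappa_i. \tag{4}$$

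Put $\tilde P=\bigotimes_i\tilde P_i$, $\psi=\prod_i\psi_i$ and $D=\sum_iD_i$. Let $\Pi_k$ be the spectral projection of $D$ onto $[0,k]$. Unmarked norms are those of $L^2(\tilde P)$. Thus $\|\psi f\|=\|f\|_{L^2(Q)}$ for functions $f$ of $\mathbf x$.

**Lemma 2.** *Let $u,v$ be real functions in the range of $\Pi_k$, and let $f(\mathbf x)$ be bounded. For all $\check\eta\in\Xi_k$ and all $y$,*
$$\big|\mathbb E_Q[f(\check\eta_y-\eta_y)]\big|\le\|uv-\psi^2f\|_{L^1(\tilde P)}.$$

*Proof.* The map
$$(RF)(\mathbf x)=\sum_{e\in\{0,1\}^d}F(\mathbf x,e)\prod_{i:e_i=1}w_i''(x_i)$$
is a contraction from $L^1(\tilde P)$ to $L^1(P)$, and $R(\psi^2f)=wf$.

Fix $e$ and let $I=\{i:e_i=1\}$. On this slice, $D=|I|+2\sum_{i\notin I}(\mathrm{Id}-\mathbb E_{P_i})$. By the Hoeffding decomposition, $u(\cdot,e)$ and $v(\cdot,e)$ are sums of square-integrable terms, each depending on $I$ and at most $(k-|I|)/2$ further variables. A product of two such terms depends on at most $k$ variables. So $p=R(uv)\in\mathcal F_k$.

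Finally, $\mathbb E_Q[f(\check\eta_y-\eta_y)]=\mathbb E_P[(wf-p)(\check\eta_y-\eta_y)]$, and $|\check\eta_y-\eta_y|\le1$. ∎

Let $N_Q=\sum_i(\mathrm{Id}-\mathbb E_{Q_i})$ and $U_j=e^{-N_Q/j}$, so that $U_jf=\mathbb E[f(\mathbf X')|\mathbf X]$. Then $\|U_jf\|_\infty\le\|f\|_\infty$ and $\|U_jf-f\|_{L^2(Q)}\le\nu_j(f)$. Also $\nu_j(f)^2=2\langle f,f-U_jf\rangle_Q$ is nonincreasing in $j$.

**Lemma 3.** *If $|f|\le1$, then*
$$\|(D-k^*)\psi U_jf\|\le4\sqrt{jk^*}+j.$$
*If in addition all $w_i\ge1/B$, then $\|(D-S)\psi U_jf\|\le(2+2\sqrt B)j$.*

*Proof.* We use the standard estimate for creation and annihilation operators. Let $N_i$ project onto $\psi_i^\perp$ in the $i$th factor, and let $N=\sum_iN_i$. Decompose $u=\sum_Iu_I$ orthogonally, where $N_iu_I=u_I$ for $i\in I$ and $N_iu_I=0$ otherwise.

We have $N(\psi g)=\psi N_Qg$. So $u=\psi U_jf$ satisfies
$$\|Nu\|\le\sup_{n\ge0}ne^{-n/j}\le j/2,\qquad\langle u,(N+1)u\rangle\le2j .$$

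Put $\chi_i=(D_i-\kappa_i)\psi_i$. By (4), $\chi_i\perp\psi_i$ and $\sum_i\|\chi_i\|^2\le2k^*$. Write
$$D_i-\kappa_i=A_i+A_i^*+K_i,\qquad A_i=\chi_i\langle\psi_i,\cdot\rangle,\qquad K_i=N_i(D_i-\kappa_i)N_i .$$
For $A=\sum_iA_i$, the Cauchy–Schwarz inequality gives
$$\|(Au)_I\|^2\le|I|\sum_{i\in I}\|\chi_i\|^2\|u_{I\setminus i}\|^2 .$$
So $A$ maps the eigenspace $N=n$ to the eigenspace $N=n+1$ with norm at most $\sqrt{2k^*(n+1)}$. Hence both $\|Au\|^2$ and $\|A^*u\|^2$ are at most $2k^*\langle u,(N+1)u\rangle\le4jk^*$.

The operator $\sum_iK_i$ preserves each component $I$ and has norm at most $2|I|$ there. It contributes at most $2\|Nu\|\le j$. This proves the first bound.

Now suppose $w_i\ge1/B$. From $1=\mathbb E_{P_i}b_i\le c_i\rho_i\le c_i$ we get $b_i\ge B^{-1/2}$, so $s_i\in[2-2\sqrt B,1]$. Also $\psi_i>0$ everywhere. The self-adjoint operator $D_i-s_i$ therefore annihilates $\psi_i$, and it equals $N_i(D_i-s_i)N_i$. Its norm is at most $2+2\sqrt B$. The argument used for $\sum_iK_i$ gives the second bound. ∎

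**Part (a).** By (4), $\sigma^2\le2k^*$, so Chebyshev's inequality gives the bound on $Q(T)$. Apply (2) with $m=k+\Delta/2\le k^*$. It shows that $T$ is $\alpha$-light with $\alpha=e^{-\Delta^2/(16k^*)}\le\gamma/|\mathcal Y|$. Lemma 1 gives the extension. For the bound on $V_k$, let $\check\eta$ equal a maximizer of $H$ on $T$.

**Part (b).** Let $f=h_y$, $u=\Pi_k(\psi f)$ and $v=\Pi_k\psi$. For any $g$, the spectral theorem gives $\|g-\Pi_kg\|\le\|(D-k^*)g\|/(k-k^*)$. Lemma 3 and (4) then give
$$\|u-\psi f\|\le\nu_j(f)+\frac{4\sqrt{jk^*}+j}{k-k^*},\qquad\|v-\psi\|\le\frac{\sqrt{2k^*}}{k-k^*}.$$
By Cauchy–Schwarz, $\|uv-\psi^2f\|_{L^1(\tilde P)}$ is at most the sum of these two quantities. Apply Lemma 2 and sum over $y$.

**Part (c).** The first claim follows from (a). For the second, fix $\delta>0$. Near each point of the simplex, some fixed $\ell\in\mathcal C$ satisfies $q\cdot\ell\le H(q)+\delta$. A finite Lipschitz partition of unity combines these vectors into a bounded Lipschitz map $\ell_\delta$ from the simplex to $\mathcal C$, with
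$$q\cdot\ell_\delta(q)\le H(q)+\delta. \tag{5}$$
Apply (b) to $h=\ell_\delta(\eta)$ after rescaling the loss, and then let $\delta\to0$. ∎

### A.3 Proof for Theorem 3

It suffices to treat an arbitrary sequence of values of $k$. We enlarge $j$ if necessary, so that $j\to\infty$ and $j=o(\sigma)$. Constants $C$ depend only on $B$. Put $\xi=(S-k^*)/\sigma$. We derive (3) from Lemmas 1 and 2 and three facts.

1. Under $Q$, the variable $\xi$ tends in law to $N(0,1)$, has bounded fourth moment, and satisfies $\nu_j(\xi)\to0$.
2. There are $o(1)$-light sets $T$ with $Q(T\,\triangle\,\{S>k\})\to0$.
3. We have $\|(D-S)\psi U_jf\|\le Cj\|f\|_\infty$.

Fact 1 holds because $S$ is a sum of independent, uniformly bounded terms and $\nu_j(\xi)^2\le2/j$. Fact 3 is part of Lemma 3.

**Fact 2.** Apply (1) with $a_i=b_i-1$ and $r=e^{-t}$. This is allowed for small $t$, because $b_i\ge B^{-1/2}$. The logarithm of the $i$th factor is $ts_i+E_t(s_i)$, where
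$$E_t(s)=\log\frac{2-s+se^t}{2-s+se^{-t}}-ts .$$
This function is smooth for $s\in[2-2\sqrt B,1]$ and small $|t|$. It is odd in $t$, and its $t$-derivative vanishes at $t=0$. So its second derivative in $s$ satisfies $|E_t''|\le Ct^3$.

Since $E_t(0)=E_t(1)=0$, we also have $|E_t'|\le Ct^3$ and $|E_t(\kappa_i)|\le Ct^3\kappa_i(1-\kappa_i)$. Moreover, $D_i^2\succeq D_i$ and $D_i\psi_i=s_i\psi_i$, so $\operatorname{Var}s_i\ge\kappa_i(1-\kappa_i)$. Taylor expansion at $\kappa_i$ now gives
$$|\mathbb E_QE_t(s_i)|\le Ct^3\operatorname{Var}s_i,\qquad\operatorname{Var}E_t(s_i)\le Ct^6\operatorname{Var}s_i .$$

Take $t=\sigma^{-2/3}$. Then $E=\sum_iE_t(s_i)$ is bounded in $L^2(Q)$. By (1), the set
$$T=\{tS+E\ge tk+\sigma^{1/6}\}=\{S\ge k+\sigma^{5/6}-\sigma^{2/3}E\}$$
is $e^{-\sigma^{1/6}}$-light. Its boundary differs from $k$ by $o(\sigma)$ in probability. Together with Fact 1, this proves Fact 2.

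**Lower bound.** By Fact 2 and Lemma 1, some $\check\eta\in\Xi_k$ maximizes $H$ on $T$ and is uniformly within $o(1)$ of $\eta$ outside $T$. We have $V_k\ge\mathbb E_QH(\check\eta)$, and $H$ is uniformly continuous. This gives the lower bound in (3).

**Upper bound.** Let $\hat D=(D-k^*)/\sigma$. Call a sequence of complex functions $f$ *stable* if it is uniformly bounded and $\nu_j(f)\to0$. We claim that for stable $f$ and every fixed $\varphi\in C_0(\mathbb R)$,
$$\|\varphi(\hat D)(\psi f)-\psi\,\varphi(\xi)f\|\to0. \tag{6}$$

To prove this, put $f_1=f/(\xi\pm\mathrm i)$, which is stable by Fact 1. Let $g=U_jf_1$. The difference $g-f_1$ is bounded and tends to zero in $L^2(Q)$, hence in $L^4(Q)$. Facts 1 and 3 give, in $L^2(\tilde P)$,
$$(\hat D\pm\mathrm i)(\psi g)=\psi(\xi\pm\mathrm i)g+O(j/\sigma)=\psi f+o(1).$$
The resolvent $(\hat D\pm\mathrm i)^{-1}$ is a contraction, so $(\hat D\pm\mathrm i)^{-1}(\psi f)=\psi f_1+o(1)$. Iterating proves (6) for all products of the functions $(t\pm\mathrm i)^{-1}$. Their span is dense in $C_0(\mathbb R)$ by the Stone–Weierstrass theorem, which proves the claim.

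Pass to a subsequence along which $(k-k^*)/\sigma\to t_*\in[-\infty,\infty]$, and fix $\delta>0$. By Fact 1, there is a continuous $\varphi:\mathbb R\to[0,1]$ with compact support in $(-\infty,t_*)$ such that
$$\limsup\mathbb E_Q\big|\varphi(\xi)^2-\mathbf 1\{S\le k\}\big|\le\delta .$$
If $t_*=-\infty$, take $\varphi=0$. Choose $\ell^0\in\mathcal C$ with all entries at most $H_{\max}+\delta$, and take $\ell_\delta$ from (5). Define
$$h=\varphi(\xi)^2\,\ell_\delta(\eta)+(1-\varphi(\xi)^2)\,\ell^0 .$$

Each function $f_y=\ell_\delta(\eta)_y$ is stable. The vectors $u=\varphi(\hat D)(\psi f_y)$ and $v=\varphi(\hat D)\psi$ eventually lie in the range of $\Pi_k$. By (6), $uv-\psi^2\varphi(\xi)^2f_y\to0$ in $L^1(\tilde P)$. Lemma 2 and (5) give, uniformly over $\check\eta\in\Xi_k$,
$$\mathbb E_Q[h\cdot\check\eta]\le\mathbb E_Q[\varphi(\xi)^2H(\eta)]+H_{\max}\,\mathbb E_Q[1-\varphi(\xi)^2]+\delta+o(1).$$
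Letting $\delta\to0$ completes the proof. ∎

### A.4 Proof for Theorem 4

Lemma 1 holds for any linear space of integrable features. We verify Lemma 2 and Facts 1–3. The lower and upper bound arguments of A.3 then apply unchanged.

Rotate so that $\Sigma=\operatorname{diag}(v_i)$, and put
$$\lambda_i=\frac{v_i-1}{v_i+1},\qquad\beta_i=\frac{\mu_i}{v_i+1}.$$
The numbers $|\lambda_i|$ are bounded away from $1$, and $k^*\asymp\sum_i(\mu_i^2+\lambda_i^2)$.

**Fact 1.** With $X_i=\mu_i+\sqrt{v_i}\,g_i$ and $g_i$ standard normal,
$$S-k^*=\sum_i\Big[\mu_i\sqrt{v_i}\,g_i+\tfrac12(v_i-v_i^{-1})(g_i^2-1)\Big].$$
So $\sigma^2\asymp k^*$. The quadratic coefficients are bounded, so each cumulant of $S$ of fixed order at least three is $O(\sigma^2)$. This gives the normal limit and the fourth moment bound. Since $\xi$ is quadratic, $\nu_j(\xi)^2\le4/j$.

**Lemma 2 and Fact 3.** Take $\tilde P=P$, $\psi=\sqrt w$ and $D=2N_P$, where $N_P=-\nabla^2+\mathbf x\cdot\nabla$. The range of $\Pi_k$ consists of the polynomials of degree at most $k/2$. So Lemma 2 holds with $p=uv$.

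Let $N_{Q,i}$ be the Hermite degree operator of $Q_i$, so that $U_j=\exp(-\sum_iN_{Q,i}/j)$. Direct differentiation gives
$$D(\psi g)=\psi\Big(Sg+2\sum_iv_i^{-1}N_{Q,i}\,g\Big).$$
This holds for polynomials $g$. It extends by closure to $g=U_jf$, whose Hermite components decay geometrically. Since $v_i^{-1}\le B$, Fact 3 follows.

**Fact 2.** For $|z|\le1$, Mehler's formula shows that $z^{N_P}\psi$ equals
$$u(z,\mathbf x)=\prod_i\frac{\rho_i}{\sqrt{1+\lambda_iz^2}}\exp\Big(\frac{\lambda_iz^2x_i^2+2\beta_izx_i-\beta_i^2z^2}{2(1+\lambda_iz^2)}\Big),$$
where $\rho_i=(1-\lambda_i^2)^{1/4}e^{-\mu_i^2/(4v_i+4)}$.

The operator $e^{\mathrm i\theta N_P}$ is unitary, so $|u(e^{\mathrm i\theta},\cdot)|^2P$ is a probability measure. Reading off the exponent shows that it is Gaussian, with mean $\mu\cos\theta$ and covariance $\Sigma\cos^2\theta+\Sigma^{-1}\sin^2\theta$.

Draw $\mathbf X\sim Q$ and $\mathbf X^\circ\sim N(0,\Sigma^{-1})$ independently. For $z=e^\omega$ define
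$$\mathbf X_\omega=\mathbf X\cosh\omega-\mathrm i\,\mathbf X^\circ\sinh\omega .$$
Then $\mathbf X_{\mathrm i\theta}$ has the Gaussian law just described, and $z\mathbf X_\omega$ is a polynomial in $z$. For real $p\in\mathcal F_k$, the function
$$G(z)=\frac{z^k\,p(\mathbf X_\omega)}{u(z,\mathbf X_\omega)^2}$$
is therefore analytic near the closed unit disc. Let $J$ be the mean of $|G|$ on the unit circle. The law of $\mathbf X_{\mathrm i\theta}$ and Cauchy's formula give
$$\mathbb EJ=\mathbb E_P|p|,\qquad|G(z)|\le\frac J{1-|z|}. \tag{7}$$

Expand $\Phi(\omega)=2\log u(e^\omega,\mathbf X_\omega)=\sum_n\Phi_n\omega^n$. We have $\Phi_0=\log w(\mathbf X)$. The derivative of $\mathbf X_\omega$ at $0$ is purely imaginary, so
$$\operatorname{Re}\Phi_1=(2N_P\psi/\psi)(\mathbf X)=S(\mathbf X).$$

We next bound the higher coefficients. Fix $\omega_0>0$, depending only on $B$, such that all $|\lambda_iz^2|$ stay bounded away from $1$ for $|\omega|\le\omega_0$. With $W_i=z(\mathbf X_\omega)_i$, the function $\Phi$ is the sum of the independent terms
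$$2\log\rho_i-\log(1+\lambda_iz^2)+\frac{\lambda_iW_i^2+2\beta_iW_i-\beta_i^2z^2}{1+\lambda_iz^2}.$$
Here $\mathbb EW_i=O(|\mu_i|)$ and $\mathbb EW_i^2=z^2+O(\mu_i^2+|\lambda_i|)$. The contributions $\mp\lambda_iz^2$ cancel in the mean, so each term has mean and variance $O(\mu_i^2+\lambda_i^2)$. Thus $\mathbb E|\Phi(\omega)|\le Ck^*$, and Cauchy's formula gives $\mathbb E|\Phi_n|\le Ck^*\omega_0^{-n}$.

Take $\delta=(k^*)^{-1/3}$. The remainder $E=\sum_{n\ge3}|\Phi_n|\delta^n$ then satisfies $\mathbb EE\le C$.

The function $\log|p(\mathbf X_\omega)|$ is subharmonic and invariant under $\omega\mapsto-\bar\omega$. Its value at $0$ is therefore at most its average over the left half of the circle $|\omega|=\delta$. On that half circle, (7) gives
$$\log|p(\mathbf X_\omega)|\le\log J-\log(1-e^{\operatorname{Re}\omega})-k\operatorname{Re}\omega+\operatorname{Re}\Phi(\omega).$$
The averages of $\omega$ and $\omega^2$ there are $-2\delta/\pi$ and $0$. The average of $-\log(1-e^{\operatorname{Re}\omega})$ is at most $\log(4/\delta)$. Hence
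$$\frac{|p(\mathbf X)|}{w(\mathbf X)}\le\frac{4J}\delta\exp\Big(-\frac{2\delta}\pi\big(S(\mathbf X)-k\big)+E\Big). \tag{8}$$

Finally, define
$$T=\Big\{\mathbf x:\ S(\mathbf x)\ge k+(k^*)^{5/12},\ \ \Pr(E\le\log k^*\mid\mathbf X=\mathbf x)\ge\tfrac12\Big\}.$$
This set does not depend on $p$. Markov's inequality and Fact 1 give $Q(T\,\triangle\,\{S>k\})\to0$. Multiply (8) by the indicator of $\{\mathbf X\in T,\ E\le\log k^*\}$ and take expectations. Using (7),
$$\mathbb E_P[|p|\mathbf 1_T]\le8(k^*)^{4/3}\exp\Big(-\frac2\pi(k^*)^{1/12}\Big)\,\mathbb E_P|p| .$$
So $T$ is $o(1)$-light, which proves Fact 2 and the theorem. ∎
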